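# Optimization without linearity: gradient descent converges through a bottleneck of any width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wide network with one narrow layer does not become linear as its width grows, and its tangent kernel degenerates at a bounded distance from initialization. We prove that gradient descent nevertheless finds a global minimum, at an exponential rate that does not depend on the width. This holds for every bottleneck width and almost every label vector, however large. All layers are trained from the standard Gaussian initialization, with no added noise and no weight decay. The activation after the bottleneck may be any non-affine natural cubic spline, or any member of an open dense set of activations. The main step shows that every trajectory of the infinite-width gradient flow has finite length.

## 1 Introduction

Most proofs that gradient descent trains a wide network rest on one identity. If $K(\mathbf w)$ is the tangent kernel matrix and $r$ is the vector of residuals, the square loss satisfies $\|\nabla\mathcal L\|^2=r^TK(\mathbf w)r$. A lower bound on $K$ in a large enough ball around the initialization therefore gives exponential convergence.

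Liu, Zhu and Belkin [1] explained where this bound comes from. The Hessian of a wide network vanishes in every fixed ball, so $K$ is constant there. They also found two ways to break this *transition to linearity*: a non-linear output and a narrow hidden layer. For the first they proved convergence, assuming that the output non-linearity has a derivative bounded away from zero. For the second they observed convergence in experiments but gave no theorem, and the follow-up [4] leaves the question open.

We treat the second case. The model is
$$f(\mathbf w;\mathbf x)=g\big(\mathbf v;z(\mathbf u;\mathbf x)\big),\qquad z(\mathbf u;\mathbf x)\in\mathbb R^b,\quad \mathbf w=(\mathbf u,\mathbf v),\tag{1}$$
where the *encoder* $z$ and the *decoder* $g$ are wide networks and $b\ge1$ is fixed. The hidden representations $z_i=z(\mathbf u;\mathbf x_i)$ move by order one during training, and they can collide.

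**Convergence for every bottleneck width.** Theorem 3.1 shows that, with high probability, gradient descent stays in a ball of fixed radius and reaches zero loss exponentially fast. We assume nothing about the trajectory, and $b$ need not be related to the sample size or to the labels.

**No escape to infinity.** In the infinite-width limit, every critical point with positive loss is a strict saddle. This alone proves little, since the weights could diverge while the loss settles at a positive value. Theorem 3.2 rules that out.

| Network | Constant kernel | Uniform conditioning in every fixed ball | Convergence |
|---|---|---|---|
| linear output layer | yes | yes | [1, 2, 3] |
| output non-linearity with slope bounded below | no | yes | [1] |
| bottleneck | no | no (Proposition 2.1) | Theorem 3.1 |

### 1.1 Discussion and related work

**What was known about bottlenecks?** With linear activations they become multilinear in the weights [4]. Littwin et al. [5] derived the infinite-width dynamics (3) below and simulated them, without a convergence theorem. An example of two composed models in [2] is handled by uniform conditioning, which Proposition 2.1 excludes here. We know of no published global convergence theorem for (1) with labels of arbitrary size.

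**How does this compare with other guarantees outside the linear regime?** Mean-field results [6, 7] identify the limit of a flow that is assumed to converge. The guarantee in [8] rests on a fixed positive definite Gram matrix, and the one for pyramidal networks in [9] on conditions that keep the kernel well conditioned. Wang [10] treats general architectures and shows that stationary points outside an exceptional set are global minimizers. Our difficulty lies near the set where the kernel is singular, and at infinity.

**Why is boundedness the hard part?** Saddle avoidance [11] applies to convergent trajectories, and the Łojasiewicz–Kurdyka inequality [12] to bounded ones. Training trajectories can diverge; see the discussion in [13]. Our argument starts from the identity for the growth of the norm of a layer in which the model is linear, familiar from homogeneous networks [14]. We insert a small power of the gradient norm as a weight and show that the error is proportional to the exponent. This device resembles the commutator argument of Iwaniec and Sbordone [15].

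**Why cubic splines, and what remains open?** For a cubic spline, the tangent functions of the decoder have Hölder smoothness $5/2$. Since $5/2>2$, the loss has a Hessian. Since $5/2<3$, only quadratic polynomials survive when a collision is magnified, and a quadratic has at most one critical value. The result covers activations arbitrarily close to tanh or GELU, but we do not prove it for those particular functions. We also do not treat ReLU, repeated labels, vector outputs, or decoders with several hidden layers. The required width is not explicit.

## 2 Notation and basic results

### 2.1 Notation and setting

For $z\in\mathbb R^b$ put $\tilde z=(z,1)$. As in the bottleneck example of [1], the bottleneck has no activation and is followed by one wide layer, here with biases:
$$g(\mathbf v;z)=\frac1{\sqrt m}\sum_{l=1}^m a_l\,\sigma(\theta_l\cdot\tilde z),\qquad \mathbf v=(a_l,\theta_l)_{l\le m}.\tag{2}$$
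The entries of $\mathbf v_0$ are i.i.d. $\mathcal N(0,1)$ and independent of $\mathbf u_0$. Given data $(\mathbf x_i,y_i)_{i\le n}$, set
$$r_i=f(\mathbf w;\mathbf x_i)-y_i,\qquad \mathcal L=\tfrac12|r|^2,\qquad \mathbf w_{t+1}=\mathbf w_t-\eta\nabla\mathcal L(\mathbf w_t).$$
Write $Z(\mathbf u)=(z_1,\dots,z_n)\in\mathbb R^{nb}$.

**Assumption 2.1 (the encoder transitions to linearity).** As $m\to\infty$:

1. For every $R$, $\sup_{B(\mathbf u_0,R)}\|\nabla^2Z\|\to0$ in probability.
2. $DZ(\mathbf u_0)DZ(\mathbf u_0)^T$ tends in probability to a fixed matrix $\Theta\succ0$.
3. $Z(\mathbf u_0)$ converges in distribution to a law with a density.

For example, take distinct inputs and one hidden layer with biases, whose activation is non-affine with two bounded continuous derivatives. Item 1 holds because the Hessian is block diagonal. Items 2 and 3 follow from the law of large numbers, the central limit theorem and the density theorem quoted in Appendix C. For the deep fully connected networks of [1], item 1 is Theorem 3.2 there. Items 2 and 3 then follow from [3] whenever the limiting output covariance on the data is non-singular.

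**Definition 2.1.** The labels are *generic* if any two disjoint non-empty subsets of them have different averages. This excludes finitely many hyperplanes in $\mathbb R^n$.

A *natural cubic spline* is a $C^2$ piecewise cubic function with finitely many knots that is affine on its two unbounded pieces. We compare activations in the norm $\|\sigma\|_*=|\sigma(0)|+\|\sigma'\|_\infty+\|\sigma''\|_\infty$.

### 2.2 The tangent kernel degenerates near initialization

**Proposition 2.1.** Let $\sigma$ be non-constant with $\|\sigma\|_*<\infty$, and let $\delta>0$. There is a radius $R$, depending on the labels only through their mean $\bar y$, with the following property. For large $m$, with probability at least $1-\delta$, the ball $B(\mathbf w_0,R)$ contains a critical point at which $K$ has rank one and $\mathcal L=\frac12\sum_i(y_i-\bar y)^2$.

*Proof.* With probability tending to one, $DZ\,DZ^T\succeq\Theta/2$ on any fixed ball. Lifting the segment from $Z(\mathbf u_0)$ to $0$ gives a point $\mathbf u$ with $Z(\mathbf u)=0$, at a distance bounded in probability.

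The pair $(g(0),\nabla g(0))$ is linear in $(a_l)$. Its Gram matrix tends to $\operatorname{diag}(\mathbb E\sigma^2,\mathbb E\sigma'^2I_b)\succ0$, so a change of $(a_l)$ that is bounded in probability makes the pair equal to $(\bar y,0)$. All the gradients $\nabla_{\mathbf w}f(\mathbf w;\mathbf x_i)$ now coincide, and $\sum_i r_i=0$. ∎

Predictions are bounded in probability on any fixed ball. So for large centered labels, every ball around $\mathbf w_0$ that contains a solution also contains this critical point.

## 3 Global convergence for networks with a bottleneck

**Theorem 3.1.** Let $b\ge1$, let Assumption 2.1 hold, and let the labels be generic. Let $\sigma_*$ be a non-affine natural cubic spline, and let $\Lambda\ge\operatorname{Lip}(\sigma_*'')$. For every $\delta>0$ there are $R,m_0,\eta_0,\varepsilon>0$ such that the following holds.

Suppose that $m\ge m_0$ and $0<\eta\le\eta_0$, and that the decoder activation satisfies $\|\sigma-\sigma_*\|_*\le\varepsilon$ and $\operatorname{Lip}(\sigma'')\le\Lambda$. Then, with probability at least $1-\delta$, gradient descent converges to a global minimizer, and
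$$\|\mathbf w_t-\mathbf w_0\|\le R,\qquad \mathcal L(\mathbf w_t)\le R\,e^{-\eta t/R}\qquad\text{for all }t\ge0.$$

Let $\mathcal S_\Lambda$ be the $\|\cdot\|_*$-closure of the natural cubic splines with $\operatorname{Lip}(\sigma'')\le\Lambda$. For large $\Lambda$ it contains tanh, sigmoid, softplus and GELU, as one sees by interpolating $\sigma''$ piecewise linearly. Taking the union of the neighborhoods in the theorem, and then intersecting over $\delta=1/j$, gives the following.

**Corollary 3.1.** Fix $b$, the encoder and the data, with generic labels. For each $\delta$, the conclusion holds on an open dense subset of $\mathcal S_\Lambda$. On a residual subset it holds for every $\delta$.

### 3.1 The infinite-width limit

Until Appendix D we take $\sigma=\sigma_*$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{b+1}$, and define
$$\Phi(z)(\theta)=\big(\sigma(\theta\cdot\tilde z),\ \tilde z\,\sigma'(\theta\cdot\tilde z)\big),\qquad \Phi(z)\in\mathcal H=L^2(\gamma;\mathbb R^{b+2}).$$
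The limiting tangent kernel of the decoder is $k(z,z')=\langle\Phi(z),\Phi(z')\rangle$. For finitely supported signed measures, $|\nu|_1$ denotes total variation, and
$$\nu(\varphi)=\int\varphi\,d\nu,\quad k\nu=\int k(z,\cdot)\,d\nu(z),\quad\langle\nu,\nu'\rangle=\nu(k\nu'),\quad\|\nu\|^2=\langle\nu,\nu\rangle .$$

A *state* is a pair $(z,g)$, with $z\in\mathbb R^{nb}$ and $g$ a function on $\mathbb R^b$. It determines
$$r_i=g(z_i)-y_i,\qquad\mu=\sum_ir_i\delta_{z_i},\qquad\zeta=\big(r_i\nabla g(z_i)\big)_{i\le n}.$$
The limiting flow is
$$\dot z=-\Theta\zeta,\qquad\dot g=-k\mu.\tag{3}$$
Here $z(0)$ has the limiting law of $Z(\mathbf u_0)$. The function $g_0$ is an independent centered Gaussian process with covariance $\mathbb E_\gamma[\sigma(\theta\cdot\tilde z)\sigma(\theta\cdot\tilde z')]$.

Write $g_t=g_0+\langle h_t,\Phi\rangle$ with $h_0=0$. Then (3) is the gradient flow of $\mathcal L$ on $\mathbb R^{nb}\times\mathcal H$ for the metric $\Theta^{-1}\oplus I$. Its speed $G$ satisfies
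$$G^2=\zeta^T\Theta\zeta+\|\mu\|^2,\qquad\dot{\mathcal L}=-G^2.$$
By Lemma 4.1 below, the vector field is Lipschitz on bounded sets. Since $\int_0^tG\le\sqrt{t\mathcal L(0)}$, the flow exists for all time.

**Theorem 3.2 (no escape to infinity).** Let the labels be generic. For almost every $g_0$ and every $z(0)$, we have $\int_0^\infty G\,dt<\infty$. In particular, the flow converges to an equilibrium.

**Proposition 3.1.** The probability that (3) converges to an equilibrium with positive loss is zero.

We prove Theorem 3.2 in Section 4 and Proposition 3.1 in Appendix C. Together they show that (3) almost surely converges to zero loss. Appendix D deduces Theorem 3.1.

## 4 Trajectories do not escape to infinity

### 4.1 Smoothness of the decoder

We do not yet know that the $z_i$ stay bounded, so our estimates must be uniform on $\mathbb R^b$. For $p\in\mathbb R^b$ put
$$\omega_p=(1+|p|^2)^{1/4},\qquad\hat p=p/\omega_p^2,\qquad A_p=(I+pp^T)^{1/2}.$$
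The *chart at $p$* is $z=p+A_pX$, and we write $\varphi^p(X)=\varphi(p+A_pX)$. Direct computation gives
$$\tilde z\cdot\tilde p=\omega_p^4(1+\hat p\cdot X),\quad\omega_z^2\le\omega_p^2(1+|X|),\quad\|A_p^{-1}A_z\|^2\le1+(1+|X|)^2.\tag{4}$$
Also $\|A_p\|=\det A_p=\omega_p^2$. Hence nearby charts are comparable: for $|X|\le1/2$, both $\omega_z/\omega_p$ and $A_p^{-1}A_z$ are bounded, with bounded inverses.

Define two seminorms:
$$[\varphi]_{5/2}=\sup_p\sup_{|X|,|X'|\le1/2}\frac{|\nabla^2\varphi^p(X)-\nabla^2\varphi^p(X')|}{\omega_p|X-X'|^{1/2}},\qquad[\varphi]_3=\sup_p\frac{|\nabla^3\varphi^p(0)|}{\omega_p^{6/5}}.$$

**Lemma 4.1.** There are $C,\rho_1>0$, depending only on $\sigma,b,n$, such that:

(a) The map $\Phi:\mathbb R^b\to\mathcal H$ is $C^2$, and $[\langle h,\Phi\rangle]_{5/2}\le C\|h\|$.

(b) For finitely supported $\nu$, the function $k\nu$ is $C^3$, and $[k\nu]_3\le C(\|\nu\|^{4/5}|\nu|_1^{1/5}+\|\nu\|)$.

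(c) Let $\mu=\sum_{i\le n}r_i\delta_{p+A_pX_i}$ and $0<\rho\le\rho_1$. If $\varphi$ is smooth and supported in the unit ball, then
$$\Big|\sum_ir_i\varphi(X_i/\rho)\Big|\le C\|\varphi\|_{C^n}\,\rho^{-5/2}\omega_p^{-1}\|\mu\|.$$

(d) Almost surely, $g_0\in C^3$ and $[g_0]_{5/2}+[g_0]_3<\infty$.

The proof is in Appendix A.

### 4.2 The structure of slow states

For a partition $\pi$ of $\{1,\dots,n\}$, let $P$ be the projection that averages over its blocks. Put $P^\perp=I-P$ and $\mathcal L_\pi=\frac12|P^\perp y|^2$. The next lemma says that when the flow is slow, the representations form tight clusters. The excess loss then comes from the small-scale part $T$ of $\mu$.

**Lemma 4.2.** Let the labels be generic. Given $C_0$, there are $M_1\ge1$, $\kappa_1\in(0,1)$ and $C$ with the following property. Suppose that $M\ge M_1$, that $0<\kappa:=MG\le\kappa_1$, and that a state satisfies
$$|r|\le C_0,\quad[g]_{5/2}\le M,\quad\omega_{z_i}^2\le M,\quad\|\mu\|\le G,\quad|\zeta|\le C_0G.$$
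Then there are a partition $\pi$ and a decomposition $\mu=T+\nu$ into finitely supported measures such that
$$\|T\|\le CG,\qquad|\nu|_1\le C\kappa^{3/5},\qquad|T(\varphi)|\le CG^{6/5}[\varphi]_3\ \text{ for all }\varphi\in C^3,\tag{5}$$
$$|\mathcal L-\mathcal L_\pi|\le C\kappa,\qquad\mathcal L-\mathcal L_\pi\le T(g)+C\kappa^{11/10}.\tag{6}$$

The proof is in Appendix B. The construction there is explicit and measurable in the state.

### 4.3 Proof of Theorem 3.2

**Why should the length be finite?** By (6), the excess loss is essentially at most $T(g)$, and the flow pushes $g$ in the direction $-kT$. Averaged over time, the contribution of these pushes to $T(g)$ is minus a square. The flow therefore cannot sustain its own excess loss. We turn this into an estimate by weighting each time according to the speed.

Let $\mathcal L_\infty=\lim\mathcal L(t)$ and
$$E(t)=\mathcal L(t)-\mathcal L_\infty=\int_t^\infty G^2 .$$
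We may assume that $G>0$ throughout, since otherwise the trajectory is constant. We will choose $\alpha\in(0,1/20]$, then $\kappa_0\le\kappa_1$, then $t_0$. The constants $C$ depend on none of these, and $C_\alpha$ may depend on $\alpha$.

**Step 1: slow and fast times.** Fix $t_1>t_0$ and put $\ell=\int_{t_0}^{t_1}G$. By Lemma 4.1(a) and (d), the hypotheses of Lemma 4.2 on the state hold throughout $[t_0,t_1]$ with
$$M=M_0+C\ell,$$
where $M_0\ge M_1$ depends on $t_0$ but not on $t_1$. Put $\kappa_t=MG_t$ and, for $j\ge0$,
$$J_j=\{t\in[t_0,t_1]:2^{-j-1}\kappa_0<\kappa_t\le2^{-j}\kappa_0\},\qquad\ell_j=\int_{J_j}G .$$
Only finitely many $J_j$ are non-empty. Call the times in $J=\bigcup_j J_j$ *slow* and the others *fast*. The length travelled at fast times satisfies
$$\ell_f\le ME(t_0)/\kappa_0.\tag{7}$$

There are finitely many values $\mathcal L_\pi$. For small $\kappa_0$ and large $t_0$, the first bound in (6) therefore forces $\mathcal L_\pi=\mathcal L_\infty$ at each slow time. The second bound gives
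$$E(t)\le T_t(g_{t_0})-\int_{t_0}^t\langle T_t,\mu_s\rangle\,ds+C\kappa_t^{11/10},\qquad t\in J.\tag{8}$$

**Step 2: interactions between two times.** Let $t\in J_j$. By Lemma 4.1, the number $N_0=[g_0]_3+\int_0^{t_0}[k\mu_s]_3\,ds$ is finite. By (5), $|T_t(g_{t_0})|\le CN_0G_t^{6/5}$.

For fast $s$, (5) and Lemma 4.1(b) give
$$|\langle T_t,\mu_s\rangle|\le CG_t^{6/5}(G_s^{4/5}+G_s)\le C2^{-j/5}G_tG_s.$$

For slow $s$ we have $\|T_s\|,\|\nu_s\|\le CG_s$, as well as $|T_s|_1\le C$ and $G_s\le\kappa_s\le1$. Thus $[kT_s]_3\le CG_s^{4/5}$ and $[k\nu_s]_3\le CG_s^{4/5}\kappa_s^{3/25}$. Using (5), symmetry and Cauchy–Schwarz, we obtain for $s\in J_{j'}$
$$|\langle T_t,T_s\rangle|\le CG_tG_s2^{-|j-j'|/5},\qquad|\langle T_t,\nu_s\rangle|\le CG_tG_s\min\big(1,\kappa_t^{1/5}\kappa_s^{-2/25}\big).\tag{9}$$

Set $\Gamma=N_0+\ell_f+\kappa_0^{1/10}M$. Then (8) yields
$$E(t)\le-\int_{J\cap[t_0,t]}\langle T_t,T_s\rangle\,ds+\int_J|\langle T_t,\nu_s\rangle|\,ds+C\,2^{-j/10}G_t\Gamma.\tag{10}$$

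**Step 3: a weighted lower bound.** Let $\psi_t=2^{\alpha j}$ on $J_j$. Put $e_j=2^{\alpha j}\ell_j$ and $S=\sum_je_j^2$. Speeds within $J_j$ differ by a factor of at most two, so for $t\in J_j$,
$$E(t)\ge\frac{G_t}2\int_{J_j\cap[t,t_1]}G .$$
Integrating over $J_j$ gives $\int_{J_j}E\ge\ell_j^2/4$. Hence
$$\int_J\psi^2E\ge S/4.\tag{11}$$

**Step 4: a weighted upper bound.** Multiply (10) by $\psi_t^2$ and integrate over $J$. For the first term, use
$$\iint_{s<t}\psi_t\psi_s\langle T_t,T_s\rangle\,ds\,dt=\frac12\Big\|\int_J\psi_t\,T_t(\Phi)\,dt\Big\|^2\ge0 .$$
By (9) and Young's inequality, the first term contributes at most
$$\iint\psi_t|\psi_s-\psi_t|\,|\langle T_t,T_s\rangle|\le C\sum_{j,j'}e_je_{j'}\,|1-2^{\alpha(j-j')}|\,2^{-|j-j'|/5}\le C\alpha S.$$

For the second term, apply $\min(1,x)\le x^{25\alpha/4}$ in (9). Its contribution is at most
$$C\kappa_0^{3\alpha/4}\sum_je_j2^{-\alpha j/4}\sum_{j'}e_{j'}2^{-\alpha j'/2}\le C_\alpha\kappa_0^{3\alpha/4}S.$$

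The third term contributes at most $C\Gamma\sum_je_j2^{(\alpha-1/10)j}\le C\Gamma\sqrt S$. Together with (11),
$$S/4\le\big(C\alpha+C_\alpha\kappa_0^{3\alpha/4}\big)S+C\Gamma\sqrt S.$$

**Step 5: conclusion.** Choose $\alpha$ and then $\kappa_0$ so that the bracket is at most $1/8$. Then $\sqrt S\le C\Gamma$, and Cauchy–Schwarz gives $\sum_j\ell_j\le C_\alpha\Gamma$. By (7),
$$\ell\le C_\alpha N_0+C_\alpha\Big(\kappa_0^{1/10}+\frac{E(t_0)}{\kappa_0}\Big)(M_0+C\ell).$$
Decrease $\kappa_0$ and then increase $t_0$ until the coefficient of $\ell$ on the right is at most $1/2$. This bounds $\ell$ independently of $t_1$. ∎

## Appendix A. Proof of Lemma 4.1

Let $I$ be a compact interval containing the knots, and let $I'$ be its $1$-neighborhood. The functions $\sigma''$ and $\sigma'''$ are bounded, have bounded variation and vanish outside $I$. Moreover $\sigma''''=\sum_lc_l\delta_{t_l}$, a non-empty finite sum with $c_l\ne0$.

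Fix $p$ and write $\omega=\omega_p$. Let $\theta'$ denote the first $b$ coordinates of $\theta$, and put $\tau=\theta\cdot\tilde p$ and $\xi=A_p\theta'$. In the chart at $p$,
$$\theta\cdot\tilde z=\tau+\xi\cdot X .$$
Under $\gamma$ we have $\tau\sim\mathcal N(0,\omega^4)$ and, given $\tau$, $\xi\sim\mathcal N(\tau\hat p,I_b)$. The joint density $q$ therefore satisfies
$$q\le C\omega^{-2}e^{-|\xi|^2/10}\quad\text{if }\operatorname{dist}(\tau,I)\le|\xi|/2,\tag{12}$$
$$C^{-1}e^{-C|\xi|}\le\omega^2e^{|\xi|^2/2}q\le Ce^{C|\xi|}\quad\text{if }\tau\in I'.\tag{13}$$

**(a)** Each entry of $\nabla^2\Phi^p(X)$ is a sum of products of three factors: a polynomial in $\xi$, an affine function of $X$ with coefficients $O(\omega^2)$, and $\chi(\tau+\xi\cdot X)$ with $\chi\in\{\sigma'',\sigma'''\}$. For such $\chi$,
$$\int|\chi(\tau+a)-\chi(\tau+a')|^2d\tau\le C|a-a'|.$$
With (12) this gives $\|\nabla^2\Phi^p(X)-\nabla^2\Phi^p(X')\|^2\le C\omega^2|X-X'|$ for $|X|,|X'|\le1/2$, which proves (a).

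**(b)** Let $F=\nu(\Phi)$, viewed as a continuous function of $(\tau,\xi)$. Differentiate $\langle F,\Phi^p(X)\rangle$ three times. The point masses of $\sigma''''$ produce integrals of $F$ over the hyperplanes $\tau=t_l-\xi\cdot X$, which are continuous in $X$. So $k\nu\in C^3$, and by (13),
$$|\nabla^3(k\nu)^p(0)|\le C\int\sup_{\tau\in I}|F(\tau,\xi)|\;e^{-|\xi|^2/2+C|\xi|}\,d\xi .$$
Averaging over $[\tau-d,\tau+d]$, with $0<d\le1$, shows that
$$\sup_I|F(\cdot,\xi)|\le d^{-1/2}\|F(\cdot,\xi)\|_{L^2(I')}+d^2\|\partial_\tau^2F(\cdot,\xi)\|_{L^\infty(I')}.$$

By Cauchy–Schwarz and (13), the first term integrates to at most $Cd^{-1/2}\omega\|\nu\|$. In the second, a unit atom at $z=p+A_pX$ contributes at most $Cd^2\omega_z^2\mathbf 1\{|\xi\cdot X|\le C\}$. By (4), its integral is at most $Cd^2\omega_z^2/(1+|X|)\le Cd^2\omega^2$. Thus
$$|\nabla^3(k\nu)^p(0)|\le C\big(d^{-1/2}\omega\|\nu\|+d^2\omega^2|\nu|_1\big).$$
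Take $d=\min\{1,(\|\nu\|/(\omega|\nu|_1))^{2/5}\}$.

**(c)** We use a fact in the spirit of Kergin interpolation [16]. If $\lambda$ has at most $n$ atoms, all in the closed unit ball, then
$$|\lambda(\varphi)|\le C\|\varphi\|_{C^{n-1}}\max_{|\beta|\le n-1}|\lambda(X^\beta)|.\tag{14}$$
This is clear for $n=1$. Otherwise pick an atom $X_1$ and write $\varphi=\varphi(X_1)+\sum_a(X-X_1)_a\varphi_a$, with $\varphi_a$ bounded in $C^{n-2}$. Each measure $(X-X_1)_a\lambda$ has at most $n-1$ atoms, so (14) follows by induction.

Let $H$ be a large constant. By the pigeonhole principle, there is $\rho'\in\{\rho,H\rho,\dots,H^n\rho\}$ such that no $|X_i|$ lies in $(\rho',H\rho']$. Put
$$\lambda=\sum_{|X_i|\le\rho'}r_i(1+\hat p\cdot X_i)\,\delta_{X_i/\rho'},\qquad Q_j(\xi)=\int(\xi\cdot X)^j\,d\lambda(X)\quad(j<n).$$
By (4), the component of $\mu(\Phi)$ along the unit vector $(0,\tilde p/\omega^2)$ is
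$$F(\tau,\xi)=\omega^2\sum_ir_i(1+\hat p\cdot X_i)\,\sigma'(\tau+\xi\cdot X_i).$$
Let $\phi_j$ be smooth, supported in $[-2,2]$, and equal to $t^j$ on $[-1,1]$. Integration by parts gives
$$\int F\,\partial_\tau^3\Big[\phi_j\Big(\frac{t_1-\tau}{\rho'}\Big)\Big]d\tau=-\omega^2\sum_{l,i}c_lr_i(1+\hat p\cdot X_i)\,\phi_j\Big(\frac{\xi\cdot X_i+t_1-t_l}{\rho'}\Big).$$

Take $|\xi|\le1$. If $\rho_1$ is small, the terms with $|X_i|\le\rho'$ and $l\ne1$ vanish. The terms with $|X_i|>H\rho'$ vanish outside a union of slabs of total volume at most $C/H$. On the remaining set $\Omega$ of values of $\xi$, the right side equals $-\omega^2c_1Q_j(\xi)$. Cauchy–Schwarz in $\tau$ and (13) give
$$\|Q_j\|_{L^2(\Omega)}\le C\rho^{-5/2}\omega^{-1}\|\mu\|.$$

All norms on polynomials of degree less than $n$ are equivalent. So for large $H$, the set $\Omega$ carries at least half of the squared $L^2$ norm of $Q_j$ on the unit ball. The coefficients of $Q_j$, and hence the moments of $\lambda$, then obey the same bound. Now apply (14) to $\varphi(\rho'X/\rho)/(1+\rho'\hat p\cdot X)$.

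**(d)** The computation in (a), applied to the first component of $\Phi$, shows that for $|X|,|X'|\le1/2$,
$$\mathbb E|\nabla^3g_0^p(X)|^2\le C\omega_p^{-2},\qquad\mathbb E|\nabla^3g_0^p(X)-\nabla^3g_0^p(X')|^2\le C\omega_p^{-2}|X-X'|.$$
By Gaussianity and Kolmogorov's criterion, $g_0$ has a $C^3$ version, and for all large $a$,
$$\mathbb E\sup_{|X|\le1/2}|\nabla^3g_0^p|^a\le C_a\omega_p^{-a}.$$
Take $a>2b$ and sum over a lattice of points $p$ whose balls of radius $1/2$ cover $\mathbb R^b$. Since nearby charts are comparable, $\sup_p\sup_{|X|\le1/2}|\nabla^3g_0^p|$ is almost surely finite. This bounds both seminorms. ∎

## Appendix B. Proof of Lemma 4.2

**Magnified charts.** Let $D_p=(M\omega_p)^{-2/5}A_p$. Use the coordinates $z=p+D_pY$, and write $\hat\varphi(Y)=\varphi(p+D_pY)$. For large $M_1$, Lemma 4.1(c) gives
$$\Big|\sum_ir_i\varphi(Y_i/\rho)\Big|\le C\|\varphi\|_{C^n}\,\kappa\rho^{-5/2}\tag{15}$$
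for $0<\rho\le1$ and $\varphi$ supported in the unit ball. On that ball, $\nabla^2\hat g$ is $\frac12$-Hölder with constant $1$. The trapezoid rule is exact for the derivative of a quadratic, so
$$\Big|\hat g(Y')-\hat g(Y)-\tfrac12\big(\nabla\hat g(Y)+\nabla\hat g(Y')\big)\cdot(Y'-Y)\Big|\le|Y'-Y|^{5/2}.\tag{16}$$
Since $\|D_{z_i}\|\le\omega_{z_i}^2\le M$, we also have
$$|r_i|\,|D_{z_i}\nabla g(z_i)|\le C_0\kappa.\tag{17}$$

**The partition.** Call $i$ *flat* if $|D_{z_i}\nabla g(z_i)|\le1$. By (17), every other index has $|r_i|\le C_0\kappa$. Let $\rho_0$ be a small constant. Join two flat indices $i,j$ if $|D_{z_i}^{-1}(z_j-z_i)|\le\rho_0$, or if this holds with $i$ and $j$ exchanged. The blocks of $\pi$ are the connected components, together with the non-flat indices as singletons.

Fix a component $B$. Use the magnified chart at $p=z_{\min B}$. By comparability of charts along at most $n$ edges,
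$$|Y_i|\le C\rho_0,\qquad|\nabla\hat g(Y_i)|\le C\qquad(i\in B),$$
and every other flat point is at distance at least $\rho_0/C$ from these points. Here $C$ does not depend on $\rho_0$. By (16), the prediction vector $f=(g(z_i))_i$ satisfies $|P^\perp f|\le C\rho_0$.

Choose a cutoff equal to $1$ at the points of $B$ and to $0$ at all other flat points. Apply (15) to monomials times this cutoff. Non-flat indices contribute $O(\kappa)$, so the moments $\mathsf m_j=\sum_{i\in B}r_iY_i^{\otimes j}$ satisfy
$$|\mathsf m_j|\le C_{\rho_0}\kappa\qquad(j=0,1,2).\tag{18}$$
In particular, $|Pr|\le C_{\rho_0}\kappa$.

**The clusters are tight.** By genericity, there is $c>0$ such that $|\sum_{i\in B'}(P^\perp y)_i|\ge2c$ for every partition and every non-empty proper subset $B'$ of one of its blocks. Since $r=Pr+P^\perp f-P^\perp y$, we can fix $\rho_0$ and then $\kappa_1$ so that
$$\Big|\sum_{i\in B'}r_i\Big|\ge c .$$
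From now on, constants may depend on $\rho_0$.

Let $|B|\ge2$. Taking $B'=\{i\}$ and using (17) gives $|\nabla\hat g(Y_i)|\le C\kappa$ for $i\in B$. Let $\epsilon$ be the diameter of $\{Y_i\}_{i\in B}$. If $\epsilon>0$, some non-empty proper subset $B'$ is at distance at least $\epsilon/n$ from the rest of $B$. Apply (15), with $\rho=2\epsilon$, to a cutoff that separates $B'$ from all other flat points. This yields $c\le C\kappa\epsilon^{-5/2}$. Hence
$$\epsilon\le C\kappa^{2/5}.$$

Now (16) gives $|P^\perp f|\le C\kappa$. The identity
$$\mathcal L-\mathcal L_\pi=\tfrac12|Pr|^2-\tfrac12|P^\perp f|^2+r\cdot P^\perp f\tag{19}$$
proves the first bound in (6).

**The decomposition.** Let $\mu_B=\sum_{i\in B}r_i\delta_{z_i}$. For a singleton put $\nu_B=\mu_B$, which has mass $O(\kappa)$.

For $|B|\ge2$, take a fixed finite subset of the unit ball on which quadratic interpolation is uniquely solvable, and scale it by $\kappa^{1/5}$. Let $\nu_B$ be the measure on these points, in the magnified chart, whose moments are $\mathsf m_0,\mathsf m_1,\mathsf m_2$. By (18), $|\nu_B|_1\le C\kappa^{3/5}$.

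Set $\nu=\sum_B\nu_B$, $T_B=\mu_B-\nu_B$ and $T=\sum_BT_B$. Each $T_B$ annihilates quadratics, so Taylor's formula gives
$$|T_B(\varphi)|\le C(\epsilon^{5/2}+\kappa^{3/5}\kappa^{1/2})M^{-1}[\varphi]_{5/2}\le CG[\varphi]_{5/2},$$
$$|T_B(\varphi)|\le C(\epsilon^3+\kappa^{3/5}\kappa^{3/5})M^{-6/5}[\varphi]_3\le CG^{6/5}[\varphi]_3 .$$
The first line and Lemma 4.1(a) give $\|T\|\le CG$. This proves (5).

**The excess loss.** By (19) and the bounds on $Pr$ and $P^\perp f$,
$$\mathcal L-\mathcal L_\pi=T(g)+\sum_{|B|\ge2}\nu_B\big(g-g(z_{\min B})\big)+O(\kappa^2).$$
With $W=\nabla^2\hat g(0)$, the term for $B$ equals
$$\nabla\hat g(0)\cdot\mathsf m_1+\tfrac12\operatorname{tr}(W\mathsf m_2)+O(\kappa^{11/10}).$$
The first summand is $O(\kappa^2)$. For the second, note that
$$|WY_i|\le|\nabla\hat g(Y_i)|+|\nabla\hat g(0)|+|Y_i|^{3/2}\le C\kappa^{3/5}\qquad(i\in B).$$
Let $e$ be a unit eigenvector of $W$ with eigenvalue $\lambda$, and put $\Delta=\max_{i\in B}|e\cdot Y_i|$. Then $|\lambda|\Delta\le C\kappa^{3/5}$, while
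$$|e^T\mathsf m_2e|\le C\min(\Delta^2,\kappa)\le C\Delta\kappa^{1/2}.$$
So each eigenvalue contributes $O(\kappa^{11/10})$ to the trace. This proves the second bound in (6). ∎

## Appendix C. Proof of Proposition 3.1

We adapt the stable-manifold argument of [11] to function space, using two published facts.

- If $\sigma\in C^2$ is not a polynomial, the span of the functions $z\mapsto\sigma(\theta\cdot\tilde z)$ is dense in $C^2$ on closed balls [17, Theorem 4.1].
- A non-degenerate Gaussian measure on a separable Banach space has a dense Cameron–Martin space. Its conditional measures on lines in a non-zero Cameron–Martin direction have no atoms [18].

Let $D$ be the closed ball of integer radius $N$, and let $\mathcal X=\mathbb R^{nb}\times C^2(D)$. By the first fact, the law of $g_0$ on $C^2(D)$ is non-degenerate. The initial law is therefore absolutely continuous with respect to a non-degenerate Gaussian measure on $\mathcal X$. On the open set where all $|z_i|<N$, the right side of (3) is a $C^1$ vector field $V$ whose derivative has finite rank. Let $\Psi$ be its time-one map.

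**Equilibria with positive loss are unstable.** Suppose that $r_i\ne0$. By the first fact, there is a function $\varphi=\langle h,\Phi\rangle$ with $\varphi(z_j)=0$ for all $j$ and $\partial_1\varphi(z_i)=1$. The second derivative of $\mathcal L$ in the direction $h$ is zero. Its mixed derivative in $h$ and the first coordinate of $z_i$ is $r_i$. So the Hessian on $\mathbb R^{nb}\times\mathcal H$ is indefinite.

The linearized flow on that space is self-adjoint of finite rank, so it has a positive eigenvalue. It factors through the natural map into $\mathcal X$. The eigenvector therefore has a non-zero image, which is an eigenvector of $DV$.

**The set of trapped points is null.** At such an equilibrium, split $\mathcal X=\mathcal X_u\oplus\mathcal X_c$, where $\mathcal X_u\neq0$ corresponds to the eigenvalues with positive real part. Choose equivalent norms and $a>0$ such that $e^{DV}$ expands $\mathcal X_u$ by at least $1+4a$ and $\mathcal X_c$ by at most $1+a$. Give $\mathcal X$ the maximum of the two norms.

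On a small closed ball $O$ around the equilibrium, $\|D\Psi-e^{DV}\|\le a$. Consider two orbits in $O$ whose difference lies in the open cone $\mathcal C=\{\|x_u\|>\|x_c\|\}$. The difference stays in $\mathcal C$ and grows by a factor of at least $1+3a$ at each step. Let $O_\infty$ be the closed set of points whose orbits never leave $O$. It follows that no two points of $O_\infty$ differ by an element of $\mathcal C$.

Let $x\in\Psi^{-j}(O_\infty)$. Since $D\Psi^j(x)$ is invertible, some Cameron–Martin vector $e$ satisfies $D\Psi^j(x)e\in\mathcal C$. In a small ball around $x$, each line parallel to $e$ then meets $\Psi^{-j}(O_\infty)$ at most once. So this part of the set is null.

By separability, countably many such balls cover $\Psi^{-j}(O_\infty)$, and the interiors of countably many balls $O$ cover the equilibria with positive loss. A union over $O$, $j$ and $N$ completes the proof. ∎

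## Appendix D. Proof of Theorem 3.1

Take any sequence along which $m\to\infty$, $\eta\to0$ and $\|\sigma-\sigma_*\|_*\to0$, with $\operatorname{Lip}(\sigma'')\le\Lambda$. Fix a radius $R_1$ and a ball $D$ as in Appendix C.

**The decoder transitions to linearity.** With probability tending to one, all entries of $\mathbf v_0$ are at most $\log m$ in absolute value, and their empirical sixth moments are bounded by a constant. We use three facts.

1. For $j=0,1$ and $z\in D$, the map $\mathbf v\mapsto\nabla_{\mathbf v}\nabla_z^jg(\mathbf v;z)$ is Lipschitz on $B(\mathbf v_0,R_1)$ with constant $O(m^{-1/2}\log^3m)$. As in [1, Section 3.1], each neuron's block depends only on its own parameters and carries the factor $m^{-1/2}$.

2. The empirical tangent kernel at $\mathbf v_0$ converges in probability to $k$, uniformly on $D^2$, together with its derivatives of order at most one in each variable. This is the uniform law of large numbers.

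3. The function $g(\mathbf v_0;\cdot)$ converges in law to $g_0$ in $C^2(D)$. The finite-dimensional laws converge by the central limit theorem. Tightness follows from Kolmogorov's criterion, since for all $a\ge2$,
$$\mathbb E|\nabla_z^2g(\mathbf v_0;z)-\nabla_z^2g(\mathbf v_0;z')|^a\le C_a|z-z'|^a .$$
Moreover, Cauchy–Schwarz over the neurons bounds $\|g(\mathbf v;\cdot)-g(\mathbf v_0;\cdot)\|_{C^2(D)}$ on $B(\mathbf v_0,R_1)$ independently of $m$.

By Skorokhod's representation theorem, we may assume that these convergences and those of Assumption 2.1 hold almost surely, for all integers $R_1$ and $N$. Then, on every fixed ball around $\mathbf w_0$, the gradient $\nabla\mathcal L$ is bounded and Lipschitz uniformly in large $m$. While the iterates stay at distance at least one from the boundary of that ball, eventually
$$\mathcal L(\mathbf w_{t+1})\le\mathcal L(\mathbf w_t)-\tfrac\eta2\|\nabla\mathcal L(\mathbf w_t)\|^2.\tag{20}$$

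**Tracking the limit.** By (20) and Cauchy–Schwarz, $\|\mathbf w_t-\mathbf w_0\|\le\sqrt{2\eta t\mathcal L(\mathbf w_0)}$. So for any fixed $t_*$, the iterates with $\eta t\le t_*+1$ stay in a fixed ball, and their representations stay in a fixed $D$.

By facts 1 and 2 and Assumption 2.1, the states $x_t=(Z(\mathbf u_t),g(\mathbf v_t;\cdot))$ satisfy
$$x_{t+1}=x_t+\eta V(x_t)+\eta\,o(1)\quad\text{in }\mathbb R^{nb}\times C^1(D).$$
The field $V$ is Lipschitz in this norm on sets that are bounded in $\mathbb R^{nb}\times C^2(D)$. Fact 3 and Grönwall's inequality show that $x_{\lceil t_*/\eta\rceil}$ converges to the solution of (3) at time $t_*$.

**The final phase.** By Theorem 3.2 and Proposition 3.1, the flow (3) almost surely converges to a state with zero loss. Generic labels are distinct, so the limiting points $z_i^\infty$ are distinct. By Lemma 4.1(c) and continuity, there are $\lambda,\varrho>0$ such that
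$$\big(k(z_i,z_j)\big)_{ij}\succeq2\lambda I\qquad\text{whenever }|z-z^\infty|\le\varrho .$$
By facts 1 and 2, for large $m$ we have $\|\nabla\mathcal L\|^2\ge2\lambda\mathcal L$ at all points of a fixed ball where $|Z-z^\infty|\le\varrho$. At these points (20) gives
$$\mathcal L(\mathbf w_{t+1})\le(1-\eta\lambda)\mathcal L(\mathbf w_t),\qquad\|\mathbf w_{t+1}-\mathbf w_t\|\le\frac4{\sqrt{2\lambda}}\Big(\sqrt{\mathcal L(\mathbf w_t)}-\sqrt{\mathcal L(\mathbf w_{t+1})}\Big).$$

On any fixed ball, $Z$ is eventually Lipschitz with constant $\|\Theta\|^{1/2}+1$. Choose $t_*$ so that the limiting flow satisfies
$$|z(t_*)-z^\infty|<\varrho/2,\qquad4\sqrt{\mathcal L(t_*)/(2\lambda)}<\min\Big(1,\frac{\varrho}{2(\|\Theta\|^{1/2}+1)}\Big).$$
By induction, for large $m$ the iterates after step $\lceil t_*/\eta\rceil$ travel a total distance less than one and keep $|Z-z^\infty|\le\varrho$. They converge, and the loss decays at rate $\lambda$.

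The conclusion of the theorem thus holds for all large $m$, with an almost surely finite constant $R'$ that depends only on $(z(0),g_0)$. Choose $R$ with $\mathbb P(R'\le R)>1-\delta/2$. Along every sequence as above, the success probability has lower limit at least $1-\delta/2$. If no suitable $m_0,\eta_0,\varepsilon$ existed, some such sequence would have success probability below $1-\delta$ throughout, a contradiction. ∎
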